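# Polynomial-Time Inference for Mallows Models under Arbitrary Ignorable Pairwise-Comparison Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Using a Mallows model with pairwise-preference data requires two computations: the probability of an agent's comparisons, and a sample from the posterior over her ranking. The first is #P-hard, and the standard sampler for the second can be far from correct. We show that both can be approximated in polynomial time when the ranking is drawn from the model. This holds for every dispersion and every ignorable way of choosing comparisons, including fully adaptive elicitation. A single algorithm, which is not told how the comparisons were chosen, achieves expected error $\varepsilon$ on $m$ alternatives in time $(m/\varepsilon)^{O(1)}$, with an absolute exponent. It inserts alternatives one at a time and uses logistic random utilities to look ahead. The analysis combines the FKG inequality with the invariance of rankings under stretching of the utility axis. The guarantee extends to Mallows mixtures.

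**Keywords:** preference learning, Mallows models, coarsening at random, sequential Monte Carlo, correlation inequalities

## 1. Introduction

Preference data are usually incomplete, and the missing parts are seldom chosen uniformly. A recommender shows some products and not others, and an elicitation system picks each question in light of earlier answers. To use such data with a Mallows model (Mallows, 1957), one must condition the model on an essentially arbitrary partial order.

Lu and Boutilier (2014) made this problem the basis of their method for learning Mallows mixtures. They proved that exact inference is #P-hard and proposed an approximate sampler, AMP. It is exact for partitioned preferences and did well in their experiments, but it can be badly biased, and they give no mixing bound for its Metropolis correction. A worst-case guarantee covering all dispersions cannot be expected: as the dispersion tends to zero, sampling finds the linear extension nearest to a given ranking, which is NP-hard (Brandenburg et al., 2013). The question that matters for applications is whether inference is tractable on *the evidence that the model actually produces*.

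We answer this question affirmatively (Theorem 2). We assume only that the mechanism selecting comparisons is *ignorable*, which is the condition that justifies conditioning on the comparisons in the first place. There is no restriction on the dispersion, the number of comparisons, the shape of the partial order, or adaptivity.

The difficult case is a dispersion $e^{-\lambda}$ with $\lambda$ small and $\lambda m$ large. On a stretch of about $\lambda^{-1}\log m$ alternatives, the Mallows model is then typically within a polynomial factor of a logistic utility model, for which inference is log-concave integration. Over all $m$ alternatives the discrepancies accumulate. We therefore use the logistic model only to assess the alternatives that have not yet been inserted, and must show that this assessment does not mislead the sampler.

We do so without proving any decay of correlations. After some smoothing, stretching the utility axis upward places the Mallows model above the logistic model in likelihood-ratio order. Stretching it downward places it below. Neither stretch changes the ranking. The logistic posterior is thus caught between two copies of nearly the same distribution, and the FKG inequality forces it to cover the true posterior.

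Section 2 states the result and reviews related work. Section 3 develops a continuous form of repeated insertion, and Section 4 smooths it. Section 5 defines and analyzes the look-ahead. Section 6 gives the sampler and its application to mixtures, and Section 7 concludes.

## 2. Preliminaries

We first describe the inference problem and the observation model. We then dispose of extreme dispersions and discuss earlier work.

### 2.1 Preferences and Mallows Posteriors

Label the alternatives $1,\dots,m$ in the order of the reference ranking $\sigma$. A *preference* $v$ is an acyclic set of comparisons $i\succ j$, and $\Omega(v)$ is its set of linear extensions. The Mallows model with dispersion $\phi=e^{-\lambda}\in(0,1]$ is $P(r)\propto\phi^{d(r,\sigma)}$, where $d$ is the Kendall-tau distance. We want the likelihood $Z_v=P(\Omega(v))$ and samples from the posterior $P_v=P(\cdot\mid\Omega(v))$.

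### 2.2 A General Model of Incomplete Preferences

**Definition 1** *A mechanism $\Pr(v\mid r)$ is* ignorable *if $\Pr(v\mid r)=w(v)\mathbf 1[r\in\Omega(v)]$ for some function $w$.*

This is coarsening at random (Heitjan and Rubin, 1991). It covers independent revelation of pairs, any fixed comparison graph, choices from sets, and top-$t$ lists. It also covers every randomized adaptive interviewer who records all answers. Indeed, once the interviewer's random bits are fixed, an interview that yields $v$ proceeds identically for every ranking in $\Omega(v)$.

**Theorem 2** *There is a randomized algorithm that, given $v,\sigma,\phi$ and $\varepsilon\in(0,1)$, runs in time $(m/\varepsilon)^{O(1)}$ and returns a number $\hat Z\ge0$ and a ranking $\hat r$. For every $v$ we have $\mathbb E[\hat Z\mid v]\le Z_v$. If $r\sim P$ and $v$ is generated from $r$ by any ignorable mechanism, then*
$$\mathbb E\,|\hat Z/Z_v-1|\le\varepsilon,\qquad \mathbb E\,d_{\rm TV}\big(\mathrm{law}(\hat r\mid v),P_v\big)\le\varepsilon .$$

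Time counts real arithmetic operations, evaluations of $\exp$ and $\ln$, and uniform random draws. The algorithm first replaces $v$ by its transitive closure.

### 2.3 Reductions and Conventions

Put $\Lambda=\ln(3m/\varepsilon)$, $\delta=e^{-5\Lambda}$ and $R=10\Lambda$. Call an output *conservative* if
$$\mathbb E\big[\hat Z\,\mathbf 1[\hat r=r]\mid v\big]\le P(r)\mathbf 1[r\in\Omega(v)]\quad\text{for all } v,r .$$
For such an output, both errors in Theorem 2 are at most twice the *deficit* $\mathbb E(1-\hat Z/Z_v)_+$. This follows from $|s-1|=s-1+2(1-s)_+$ and $1\le s+(1-s)_+$, applied to $s=\hat Z/Z_v$.

**Proposition 3** *Theorem 2 holds when $\lambda\le m^{-2}$. For any fixed $c_0>0$, it also holds when $\lambda\ge c_0/\Lambda$.*

**Proof** In the first case all weights $\phi^{d(r,\sigma)}$ lie in $[e^{-1/2},1]$. Linear extensions can be approximately counted and sampled in polynomial time (Dyer et al., 1991; Bubley and Dyer, 1999), so importance and rejection sampling suffice. Medians make the failure probability $O(\varepsilon/m!)$. Capping the estimate at $1$ then bounds its expected relative error, and scaling it down slightly gives $\mathbb E\hat Z\le Z_v$.

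In the second case, let $\iota(S)$ count pairs $i<j$ with $i\notin S$ and $j\in S$. A $k$-set $S$ is the top-$k$ set of $r$ with probability at most $\phi^{\iota(S)}$. The $k$-sets with $\iota(S)=s$ inject into the partitions of $s$, so there are at most $e^{3\sqrt s}$ of them. Hence, for a suitable $s_0=O(\Lambda^2)$, all top sets satisfy $\iota\le s_0$ with probability at least $1-\varepsilon/2$. There are $e^{O(\Lambda)}$ such sets, and $P(r)$ factors along the chain of top sets. Dynamic programming sums and samples these chains subject to $v$. The output is conservative, with deficit at most $\varepsilon/2$. ■

From now on $m^{-2}<\lambda<c_0/\Lambda$. We choose $c_0$ after all other constants, so $\lambda$ is as small, and $m$ and $\Lambda$ are as large, as we need. The letters $c,C$ denote positive absolute constants.

Write $\|X\|_\psi=\inf\{s:\mathbb Ee^{|X|/s}\le2\}$. Taking a maximum of $N$ variables multiplies a bound on this norm by $O(\ln 2N)$. For independent centered vectors in a Hilbert space, Bernstein's inequality (Pinelis, 1994) gives
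$$\Big\|\,\big|\textstyle\sum_j X_j\big|\,\Big\|_\psi\le C\big(\textstyle\sum_j\mathbb E|X_j|^2\big)^{1/2}+C\max_j\sup|X_j| .$$
For martingale differences and $q\ge2$ we use two inequalities from Burkholder (1973). Burkholder's inequality bounds $\|\sum\Delta_i\|_q$ by $C_q(\sum\|\Delta_i\|_q^2)^{1/2}$. Rosenthal's inequality bounds it by
$$C_q\big\|(\textstyle\sum\mathbb E[\Delta_i^2\mid\text{past}])^{1/2}\big\|_q+C_q(\sum\|\Delta_i\|_q^q)^{1/q}.$$

### 2.4 Related Work

Exact Mallows inference is efficient for partitioned preferences (Lebanon and Mao, 2008; Huang et al., 2012) and for partial orders of bounded cover width (Kenig et al., 2018). For general evidence, Lu and Boutilier (2014) and Ping et al. (2020) give samplers and importance estimators without polynomial guarantees. The dynamic program in Proposition 3 follows the locality idea of Braverman and Mossel (2009), whose exponent grows as the noise increases.

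Our construction is a continuous analogue of the stagewise and insertion descriptions of the model (Fligner and Verducci, 1986; Doignon et al., 2004). The limit as $\phi\to1$, including its logistic form, is known (Starr, 2009; Bufetov and Chen, 2024). The model is not exactly an independent utility model when $m\ge4$ and $\phi<1$ (Turvey, 2026).

Look-ahead is a standard device in sequential Monte Carlo (Lin et al., 2013), and our variance calculation adapts that of Cérou et al. (2011). The new part is the construction of a computable look-ahead that works for all ignorable evidence.

## 3. A Continuous Repeated Insertion Model

We represent the Mallows model by dependent utilities, and then compare these with independent logistic utilities one block at a time.

### 3.1 Inserting Utilities

Let
$$\mu_i=-\lambda(i-1),\qquad F_i(t)=\frac1{1+e^{\mu_i-t}},\qquad \bar F_i=1-F_i,\qquad p_i=F_i\bar F_i .$$
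The *logistic model* is $Q(x)=\prod_i p_i(x_i)$. The hazard rate of $p_i$ is $F_i$. The *continuous insertion model* draws $x_1,x_2,\dots$ in turn, giving $x_i$ the hazard rate and density
$$h_i(t)=F_1(t)\,e^{\lambda\#\{j<i\,:\,x_j\ge t\}},\qquad P_i(t)=h_i(t)\,e^{-\int_{-\infty}^th_i}.$$
With $\beta=e^\lambda-1$, telescoping gives
$$\sum_{j<i}\mathbf 1[x_j\ge t]\,h_j(t)=\frac{h_i(t)-F_1(t)}\beta. \tag{1}$$

**Proposition 4** *The ranking $r$ by decreasing utility has the Mallows distribution.*

**Proof** By (1), the joint density is
$$P(x)=e^{\lambda\binom m2}\phi^{d(r,\sigma)}\prod_iF_1(x_i)\,\exp\Big(-\int\frac{h_{m+1}-F_1}\beta\Big). \tag{2}$$
Every factor except $\phi^{d(r,\sigma)}$ is symmetric in $x$. ■

Thus $Z_v=P(\mathcal C_v)$, where $\mathcal C_v=\{x:x_i>x_j\text{ whenever }i\succ j\in v\}$.

Put $D_i=\ln(h_i/F_i)$, $Y_j(t)=\mathbf 1[x_j\ge t]-\bar F_j(t)$ and $S_i=\lambda\sum_{j<i}Y_j$. Since $D_{i+1}-D_i=\lambda\mathbf 1[x_i\ge t]-\int_0^\lambda\bar F_i(t+s)\,ds$, which equals $\lambda Y_i+O(\lambda^2p_i)$, we have
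$$|D_{i+1}-D_i|\le\lambda,\qquad |D_i-S_i|\le C\lambda . \tag{3}$$

Fix a small constant $\gamma$. A prefix $x_{\le k}$ is *regular* if $|D_i(t)|\le\gamma$ for all $t$ and all $i\le k+1$. If $x_{<i}$ is regular, then
$$c\,e^{-1.1|t-\mu_i|}\le P_i(t)\le2e^{-0.9|t-\mu_i|}. \tag{4}$$
The *box* is the set where $|x_i-\mu_i|<R$ for all $i$.

Density (2) also describes $m$ lifetimes along the axis $t$, where $j$ dies at rate $h_j(t)$. Hence the processes $M_j(t)=\mathbf 1[x_j\le t]-\int_{-\infty}^{t\wedge x_j}h_j$ are martingales in $t$. Consider $G_i=e^{-D_i}-1$, which starts at $0$. It jumps by $\beta(1+G_i)$ at the rate (1). Between jumps its derivative is $(1+G_i)(F_1-F_i)$. Its total drift is therefore $-F_iG_i$, and solving this linear equation gives
$$G_i(t)=\beta\sum_{j<i}\int_{-\infty}^t\frac{\bar F_i(t)}{\bar F_i(s)}\,e^{-D_i(s)}\,dM_j(s). \tag{5}$$

**Lemma 5** *Except with probability $O(\delta)$, the vector $x$ is regular and lies in the box, and its coordinates are at distance at least $\delta^2$ from each other and from all points $\mu_i\pm R$.*

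**Proof** Let $b=c/\lambda$ with $c$ small. While $|G_i|\le\gamma/2$, the drift of $e^{\pm bG_i}$ is at most
$$F_i\,e^{\pm bG_i}(\mp bG_i+Cb^2\lambda)\le F_i\,e^{Cb^2\lambda}.$$
By optional stopping, $|G_i|$ exceeds $\gamma/2$ before time $R$ with probability at most $C(m+R)e^{Cb^2\lambda-b\gamma/2}\le\delta/m$. Since $h_j\ge F_1$, all deaths precede time $R$ except with probability $me^{-R}$. After the last death $|G_i|$ decreases. This proves regularity. The other claims follow from (4) and a union bound. ■

### 3.2 Comparison with Logistic Utilities

Partition the labels into consecutive *blocks* of size $n_0=\lfloor\gamma/\lambda\rfloor$, where the first and last may be shorter. For a block $B$ with first label $i_B$, put $\mu_B=\mu_{i_B}$. Its *past* is $x_{<i_B}$. Let $P_B$ be the conditional density of $x_B$ given the past, $Q_B$ its logistic density, and $H_B=\ln(P_B/Q_B)$. For a small constant $\eta_0$, define
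$$D_B(z)=D_{i_B}(\mu_B+z),\qquad \Xi_B=\ln\int\exp\Big(\frac{\eta_0D_B(z)^2}{\lambda(1+|z|)^4}\Big)\frac{e^{-|z|/4}}8\,dz .$$
We write $\mathbb E'$ for expectation under $P$ after multiplying by the indicator that $x$ is regular.

**Lemma 6**

*(a) For $\alpha_B\in[0,1]$, we have $\mathbb E'\exp\sum_B\alpha_B\Xi_B\le\exp(C\sum_B\alpha_B)$.*

*(b) For $q\ge2$, we have $\int|D_B|^qe^{-|z|/2}dz\le C_q(\lambda(1+\Xi_B))^{q/2}$.*

*(c) If the past of $B$ is regular, then $\mathbb E_{Q_B}e^{2H_B}\le Ce^{C\Xi_B}$.*

**Proof** (a) By convexity it suffices to treat the indicator $\alpha$ of a set $\mathcal S$ of blocks. Fix any offsets $z_B$ and let
$$g_B=\frac{G_{i_B}(\mu_B+z_B)}{\sqrt\lambda\,(1+|z_B|)^2}.$$
Take coefficients $|a_B|\le c/\sqrt\lambda$. By (5), on the regular event $\sum_{\mathcal S}a_Bg_B=\sum_j\int c_j\,dM_j$, where the $c_j$ are predictable and are set to zero once regularity fails. If $\mu_j-s\le d$ for an integer $d\ge1$, then
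$$|c_j(s)|\le C\sqrt\lambda\sum_B|a_B|\Big(\mathbf 1[0\le\mu_B-s\le d]+(1+|s-\mu_B|)^{-2}\Big).$$
The right side is at most $d/4$, and its square has integral at most $C\lambda d^2\sum a_B^2$.

By (1), the total death rate is at most $C/\lambda$, and that of labels with $\mu_j-s>d-1$ is at most $Ce^{-d}/\lambda$. Summing over $d$, the exponential compensator $\sum_j\int^{x_j}(e^{c_j}-1-c_j)h_j$ is at most $C_1\sum a_B^2$. Hence
$$\mathbb E'e^{\sum a_Bg_B}\le e^{C_1\sum a_B^2}.$$

For $|g|\le\lambda^{-1/2}$ and small $\eta_0$,
$$e^{4\eta_0g^2}\le C\sum_{a\in\mathbb Z,\ |a|\le c/\sqrt\lambda}e^{ag-(C_1+1)a^2},$$
as one sees by taking $a$ near a small multiple of $g$. Multiplying these inequalities gives $\mathbb E'e^{4\eta_0\sum g_B^2}\le C^{|\mathcal S|}$. Now use $|D_i|\le2|G_i|$ and integrate over the offsets.

(b) Use $(1+|z|)^{2q}e^{-|z|/2}\le C_qe^{-|z|/4}$, together with $\mathbb EX^{q/2}\le C_q(1+\ln\mathbb Ee^X)^{q/2}$ for $X\ge0$.

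(c) Write $t=\mu_B+z$ and $|D|_*^2=\int D^2e^{-|z|/2}dz$. For $i\in B$ we have $|D_i|\le2\gamma$ by (3), and
$$\theta_i:=\ln\frac{P_i}{p_i}=D_i-\int_{-\infty}^tF_i(e^{D_i}-1). \tag{6}$$
So $|\theta_i|\le C\gamma(1+|z|)$. Using $\int p_ie^{\theta_i}=1$ and Cauchy–Schwarz in (6),
$$\int p_ie^{4\theta_i}\le1+C\int p_i\theta_i^2e^{4|\theta_i|}\le1+C_2|D_i|_*^2,$$
where $C_2$ does not depend on $\gamma$. The product of the factors $e^{4\theta_i(x_i)}/\int p_ie^{4\theta_i}$ has $Q_B$-mean one. Cauchy–Schwarz therefore gives
$$(\mathbb E_{Q_B}e^{2H_B})^2\le\mathbb E_{Q_B}\exp\Big(C_2\sum_{i\in B}|D_i|_*^2\Big).$$
By (3) and (b), this exponent is at most $C(1+\Xi_B)$ plus $12C_2\gamma^2$ times an average, over $i$ and $t$, of $(\sum_{j\in B,j<i}Y_j(t))^2/n_0$. Choose $\gamma$ with $12C_2\gamma^2\le1$, and apply the inequalities of Jensen and Hoeffding. ■

**Definition 7** *A family $W_B\ge0$, with $W_B$ determined by the past of $B$, is* tame *if there are absolute constants $\eta,C>0$ such that $\mathbb E'\exp(\eta\sum_{B\in\mathcal S}W_B)\le C^{|\mathcal S|}$ for every set $\mathcal S$ of blocks.*

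The family $\Xi_B$ is tame, and so is a sum of two tame families. Put $T=4\ln(1/\lambda)$. Call $j\in B'$ a *stray* for $B$ if $\mu_{B'}>\mu_B+T$ and $x_j\le\mu_B+T/2$.

**Lemma 8**

*(a) The number of strays for $B$ is tame.*

*(b) If $f_{BB'}\ge0$ and the matrix of norms $\|f_{BB'}\|_\psi$ under $Q$ has bounded row and column sums, then $\sum_{B'<B}f_{BB'}(x_{B'})$ is tame.*

*(c) Let $W_B$ be tame with constant $\eta$, and let $\Theta_B\ge0$ be determined by $x_B$ and its past. If $\mathbb E_{P_B}\Theta_B^2\le1+\epsilon_Be^{\eta W_B}$ for every regular past, then $\mathbb E'\prod_B\Theta_B\le\exp(C\sum_B\epsilon_B)$.*

**Proof** The product of the factors $\Theta_B^2/\mathbb E_{P_B}\Theta_B^2$ has mean one, so
$$\mathbb E'\prod_B\Theta_B\le\Big(\mathbb E'\prod_B\mathbb E_{P_B}\Theta_B^2\Big)^{1/2}. \tag{7}$$
Expanding the product on the right over sets $\mathcal S$ proves (c).

For (a), suppose $j$ is a stray for $\nu_j$ blocks of $\mathcal S$. Then $\nu_j\le C(1+|x_j-\mu_j|)$. By (4), for small $\eta$ and regular $x_{<j}$,
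$$\mathbb E[e^{\eta\nu_j}\mid x_{<j}]\le1+C\sum_{B\in\mathcal S:\ \mu_j\ge\mu_B+T-1}e^{-(\mu_j-\mu_B-T/2)/2}.$$
Over all $j$ these sums total at most $C|\mathcal S|\lambda^{-1}e^{-T/4}=C|\mathcal S|$.

For (b), fix $B'$ and put $f=\eta\sum_{B\in\mathcal S}f_{BB'}$ and $\alpha=\eta\sum_{B\in\mathcal S}\|f_{BB'}\|_\psi\le C\eta$. Jensen's inequality, Cauchy–Schwarz and Lemma 6(c) give
$$\mathbb E_{P_{B'}}e^{2f}\le\big(\mathbb E_{Q_{B'}}e^{2H_{B'}}\,\mathbb E_{Q_{B'}}e^{f/\alpha}\big)^{2\alpha}\le e^{C\alpha(1+\Xi_{B'})}.$$
The numbers $\alpha$ sum to $O(|\mathcal S|)$ over $B'$. Apply (7) and Lemma 6(a). ■

These lemmas also hold for the first $k$ labels alone, since those labels follow the same model.

## 4. Smoothing the Likelihood Ratio

The function $H_B$ jumps when two utilities cross, which prevents any monotone comparison with $Q$. We now approximate it by a Lipschitz function of the quantiles $F_j(x_j)$. Define
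$$\rho_L(d)=e^{-|d-L|/8}+\lambda^{1/8},\qquad\omega_L(d)=\mathbf 1[d=0]+\rho_L(d)\,\mathbf 1[0\le d\le2L].$$
When $B$ is fixed and $j\in B'$, write $d_j=\mu_{B'}-\mu_B$. In this section $\|\cdot\|_q$ is the $L^q(Q_B)$ norm with the past held fixed.

**Proposition 9** *Let $L_B\ge0$ be integers with $e^{L_B}\le\lambda^{-1/2}$, such that each unit interval contains $O(1)$ of the points $\mu_B+L_B$. There are a tame family $W_B\ge\Xi_B$ and functions $\tilde H_B$ and $X_B\ge1$ such that*
$$|\tilde H_B(x)-\tilde H_B(x')|\le\varrho_B(x,x'):=\sqrt\lambda\,e^{L_B}\sum_j\omega_{L_B}(d_j)\,|F_j(x_j)-F_j(x_j')|$$
*and $|\tilde H_B-H_B|\le e^{-L_B/2}X_B$. For every regular past and every $q$, we have $\|X_B\|_q\le C_q(1+W_B)^8$.*

**Proof** Fix $B$ and write $t=\mu_B+z$. Let $|D|_q$ be the $L^q(p_{i_B})$ norm, which is equivalent to the $L^q(p_i)$ norm for each $i\in B$. The moment bounds below assume a regular past. The definitions and Lipschitz bounds hold for all $x$.

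*Step 1: a quadratic form.* Let $\mathcal A_iD(t)=D(t)-\int_{-\infty}^tF_iD$. This function has $p_i$-mean zero. The operator $\mathcal A_i$ is bounded on $L^q(p_i)$, by Hardy's inequality in the variable $\bar F_i(t)$. Put
$$\mathcal H=\sum_{i\in B}\Big(\mathcal A_iS_i(x_i)-\frac12\int p_iS_i^2\Big).$$
By (3), Lemma 6(b) and Hoeffding's inequality, both $|D_i|_q$ and $|S_i|_q$ have $\|\cdot\|_q$ norm at most $C_q\sqrt{\lambda(1+\Xi_B)}$.

Let $\varphi_i=e^{D_i}-1-D_i$. By (6), $H_B-\mathcal H$ is a martingale with differences
$$\mathcal A_i(D_i-S_i)(x_i)-\int_{-\infty}^{x_i}F_i\varphi_i+\int p_i\varphi_i,$$
minus the term $\sum_i\int p_i(\varphi_i-S_i^2/2)$. Burkholder's inequality and Taylor expansion give
$$\|H_B-\mathcal H\|_q\le C_q\sqrt\lambda\,(1+\Xi_B)^2,\qquad\|H_B\|_q\le C_q(1+\Xi_B)^2. \tag{8}$$

*Step 2: rounding.* Fix $1\le L\le L_B$ and give each block $B'$ a grid. Cut $\mu_{B'}+[-L,L]$ into unit intervals. Cut each one at distance $a$ from the nearer end into $4^a$ equal cells $I$, of level $a(I)=a$. Append the cell $\mu_{B'}+[L,L+1]$. Write $I^+$ for the cell after $I$, and $\langle g\rangle_I$ for the average of $g$ over $I$.

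For $j\in B'$, define a random point $x_j^*$ as follows. Clamp $x_j$ to $\mu_{B'}+[-L,L]$. If the result lies a fraction $\theta$ of the way through $I$, draw $x_j^*$ uniformly from $I^+$ with probability $\theta$, and from $I$ otherwise. Then $\mathcal Tg(x_j)=\mathbb E[g(x_j^*)\mid x_j]$ is continuous, is constant beyond the clamps, and has slope $(\langle g\rangle_{I^+}-\langle g\rangle_I)/|I|$ on $I$.

Let $Y_j^L(t)$ be $\Pr(x_j^*\ge t\mid x_j)$ minus its $Q$-mean. Under $Q$, the density of $x_j^*$ is at most $Cp_j$. With $z'=t-\mu_{B'}$, Jensen's inequality gives
$$\begin{gathered}\mathbb E\,Y_j^L(t)^2\le Ce^{-|z'|},\qquad\mathbb E\big(Y_j^L(t)-Y_j^L(t')\big)^2\le C\Big|\int_t^{t'}p_j\Big|,\\ \mathbb E\big(Y_j(t)-Y_j^L(t)\big)^2\le Ce^{-L-||z'|-L|/3}.\end{gathered} \tag{9}$$
For the last bound, $t$ separates $x_j$ from $x_j^*$ with probability $O(e^{-|z'|}4^{-(L-|z'|)_+})$, and $\ln(4/e)>1/3$.

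We use two seminorms. In the first, $I$ ranges over the cells of $B$ other than the appended one. In the second, $\tau\sim p_{i_B}$.
$$|D|_{\nabla,B}=\max_I\frac{e^{-a(I)}}{|I|}\Big(|\langle D\rangle_{I^+}-\langle D\rangle_I|+\int_{I\cup I^+}|D|\Big),$$
$$|D|_\sim^2=\mathbb E\Big[(D(\tau)-D(\tau^*))^2+|\tau-\tau^*|\,\Big|\int_\tau^{\tau^*}D^2\Big|\Big].$$

Let $B'$ have $d=\mu_{B'}-\mu_B\in[0,T]$. Put $U=\sqrt\lambda\sum_{j\in B'}Y_j$. Put $U^L=\sqrt\lambda\sum_{j\in B'}Y_j^L$ if $d\le2L$, and $U^L=0$ otherwise. Define
$$f^L_{BB'}=e^{L/2}|U-U^L|_2+e^{L/2}|U^L|_\sim+|U^L|_{\nabla,B}+\lambda^{1/6}\sup|U^L| .$$
We claim that under $Q$,
$$\|f^L_{BB'}\|_\psi\le C\rho_L(d),\qquad\big\||U^L|_{\nabla,B}\big\|_\psi\le C\rho_L(d)^2. \tag{10}$$

For the first two terms, integrate (9). Use $|\tau-\tau^*|\le C4^{|z|-L}$ when $\tau=\mu_B+z$ with $|z|\le L$, and $|\tau-\tau^*|\le|z|-L+1$ otherwise. This gives
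$$\mathbb E|Y_j-Y_j^L|_2^2+\mathbb E|Y_j^L|_\sim^2\le Ce^{-L-|d-L|/3}.$$
When $d>2L$, the same bound holds for $\mathbb E|Y_j|_2^2\le C(1+d)e^{-d}$. Bernstein's inequality now applies, with summands of norm at most $C\sqrt\lambda e^{L/2}\le C\lambda^{1/4}$.

For the third term, a cell of level $a$ is at distance at least $|d-L|-a-1$ from $\mu_{B'}$. By (9) and Bernstein's inequality, its entry in the maximum has $\psi$-norm at most
$$Ce^{-a}\big(2^ae^{-(|d-L|-a)_+/2}+\sqrt\lambda\,4^a\big).$$
Maximizing over cells of level $a$ costs a factor $C(1+a)$. Since $\ln(e/2)>1/4$ and $(4/e)^L\le\lambda^{-1/5}$, the sum over $a<L$ is at most $C(e^{-|d-L|/4}+\lambda^{1/4})$.

For the last term, $U^L$ is piecewise linear with $O(4^L)$ knots, so its supremum has $\psi$-norm $O(L)$. This proves (10).

*Step 3: the rounding error.* Define
$$S_i^L=\lambda\sum_{j<i,\ d_j\le2L}Y_j^L,\qquad\mathcal H^L=\sum_{i\in B}\Big(\bar{\mathcal T}\mathcal A_iS_i^L(x_i)-\frac12\int p_i(S_i^L)^2\Big),$$
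where the bar denotes centering under $p_i$. Let $W^L$ be the sum of $\Xi_B$, the number of strays for $B$, and all $f^L_{BB'}$ with $0<d\le T$.

Blocks with $d>T$ contribute to $S_i$ a function that is bounded by $1$, by regularity. For $z\le T/2$ it is bounded by $\lambda\cdot\#\text{strays}+C\lambda^2$. Its $|\cdot|_2$ norm is therefore at most $\lambda(\#\text{strays}+C)$. Partial sums within $B$ are controlled by (10) with $d=0$ and Doob's inequality. Hence each of
$$e^{L/2}|S_i-S_i^L|_2,\qquad e^{L/2}|S_i^L|_\sim,\qquad\lambda^{1/6}\sup|S_i^L|,\qquad\max_{i\in B}|S_i^L|_{\nabla,B} \tag{11}$$
has $\|\cdot\|_q$ norm at most $C_q\sqrt\lambda(1+W^L)$.

The martingale differences $(\mathcal A_iS_i-\bar{\mathcal T}\mathcal A_iS_i^L)(x_i)$ have conditional standard deviation at most $C(|S_i-S_i^L|_2+|S_i^L|_\sim)$. Their $\|\cdot\|_q$ norm is at most $C_q\lambda^{1/3}(1+W^L)$. For $q\ge12$ we have $n_0^{1/q}\lambda^{1/3}\le e^{-L/2}$. Apply Rosenthal's inequality to these differences, and Cauchy–Schwarz to $\int p_i(S_i^2-(S_i^L)^2)$. Together with (8), this shows that
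$$E_L:=e^{L/2}|H_B-\mathcal H^L|\quad\text{satisfies}\quad\|E_L\|_q\le C_q(1+W^L)^2. \tag{12}$$

*Step 4: the Lipschitz bound.* We have
$$\bar{\mathcal T}\mathcal A_iD(x_i)=-\int D\,dY_i^L-\int F_iDY_i^L,$$
so $\mathcal H^L$ is a quadratic form in the functions $Y_j^L$. Consider the direction in which $Y_j^L$ changes when $x_j$ moves from $s'$ to $s$. The derivative of the form at $x$ in that direction is $\mathcal Tg_j(s)-\mathcal Tg_j(s')$, where
$$g_j(t)=\mathbf 1[j\in B]\,\mathcal A_jS_j^L(t)-\lambda\sum_{i\in B,\ i>j}\Big(Y_i^L(t)+\int_{-\infty}^t(F_iY_i^L+p_iS_i^L)\Big).$$
We bound $e^{-a(I)}$ times the slope of $\mathcal Tg_j$ on a cell $I$ of the block $B'$ containing $j$.

- The first term contributes at most $C\max_i|S_i^L|_{\nabla,B}$.
- The terms in $Y_i^L$ and $F_iY_i^L$ are controlled by their $|\cdot|_{\nabla,B'}$ seminorms. Exchange $B$ and $B'$ in the proof of (10) and use Doob's inequality. Their largest contribution over $j\in B'$ then has $\|\cdot\|_q$ norm at most $C_q\sqrt\lambda\,\rho_L(d_j)^2$.
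- By Cauchy–Schwarz, the term in $p_iS_i^L$ contributes at most $C(2/e)^ae^{-(|d_j-L|-a)_+/2}\lambda\sum_i|S_i^L|_2$, which is at most $C\rho_L(d_j)\,\lambda\sum_i|S_i^L|_2$.

Also $e^{a(I)}\le Ce^Lp_j$ on $I$, and $\sum_{B':\,0\le d\le2L}\rho_L(d)\le C$. So there is a function $K_L(x)$, with $\|K_L\|_q\le C_q(1+W^L)$, such that every $\mathcal Tg_j$ is Lipschitz in $F_j$ with constant $K_L\sqrt\lambda e^L\omega_L(d_j)$.

The increment of a quadratic form is the average of its directional derivatives at the two endpoints. Therefore
$$|\mathcal H^L(x)-\mathcal H^L(x')|\le\big(K_L(x)+K_L(x')\big)\,e^{-7(L_B-L)/8}\,\varrho_B(x,x'), \tag{13}$$
where we used $\omega_L\le e^{(L_B-L)/8}\omega_{L_B}$.

*Step 5: choosing the level.* Set $\mathcal H^0=K_0=0$, $E_0=|H_B|$ and $W^0=\Xi_B$. Define
$$X=1+\sum_{L=0}^{L_B}e^{-(L_B-L)/2}(E_L+K_L),\qquad W_B=\sum_{L=0}^{L_B}e^{-(L_B-L)/4}W^L .$$
Then $\|X\|_q\le C_q(1+W_B)^2$. The terms $f^L_{BB'}$ in $W_B$ that come from a given $B'$ have total $\psi$-norm at most $C\rho_{L_B}(d)\mathbf 1[d\le T]$. These bounds have bounded row sums. They have bounded column sums by the hypothesis on $\mu_B+L_B$. So $W_B$ is tame, by Lemma 8.

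Given $x$ and $x'$, let $\bar X=\max(X(x),X(x'))$. Let $b$ be the least integer with $2\bar Xe^{-3b/8}\le1$, capped at $L_B$. Using (12) and (13) at level $L=L_B-b$,
$$|H_B(x)-H_B(x')|\le\varrho_B(x,x')+2e^{b-L_B/2}\bar X\le\varrho_B(x,x')+e^{-L_B/2}\big(X_B(x)+X_B(x')\big),$$
where $X_B=CX^4$. Following McShane (1934), set
$$\tilde H_B(x)=\inf_{x'}\big\{H_B(x')+e^{-L_B/2}X_B(x')+\varrho_B(x,x')\big\}.$$
This function has both required properties. ■

## 5. A Logistic Look-Ahead

Fix $k$ and write $u=x_{\le k}$. An exact insertion sampler would weight $u$ by $P(\mathcal C_v\mid u)$. We define a computable substitute, and then prove that it suffices.

### 5.1 Definition

Choose the blocks so that one ends at $k$. Let $\ell_j=\lambda|j-k|$ and $\ell_B=\ell_{i_B}$. A label is *outer* if $\ell_j\ge5R/\sqrt\lambda$, and *inner* otherwise. A block is *active* if $\ell_B<5R/\sqrt\lambda+3R$. For a small constant $c_1$, put
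$$\kappa_j=\tfrac1{30}\min(\sqrt\lambda\,\ell_j,1)\,\mathbf 1[\ell_j\ge8R],\qquad L_B=\begin{cases}\lfloor\ln(c_1\min(\ell_B,\lambda^{-1/2}))\rfloor&\text{if }\ell_B\ge10R,\\0&\text{otherwise.}\end{cases}$$
These $L_B$ satisfy the hypotheses of Proposition 9. Since $\lambda>m^{-2}$,
$$\sum_{B\text{ active}}e^{-L_B}\le C\big(R+\ln(1/\lambda)\big)\le C\Lambda . \tag{14}$$

Define product functions $Q^\pm=\prod_jq_j^\pm$. For inner $j$, let $q_j^\pm=p_je^{\pm\kappa_jF_j}$. For outer $j$, let $q_j^\pm$ be the indicator of $\mu_j\pm(R,3R)$. Each factor is log-concave, because $(\ln p_j)''=-2p_j$ and $|F_j''|\le p_j$.

The *interface* $y$ consists of the coordinates $j\le k$ with $\ell_j\le2R$. The earlier coordinates form the *left* part, and $x_{>k}$ is the *right* part. Let $\mathcal X$ be the set where $y$ is in its box, all left coordinates exceed $\mu_k+R$, and all right coordinates are below $\mu_k+R$. The box is contained in $\mathcal X$.

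Let $\Psi^\pm(y)$ be the integral of $\prod_{j>k}q_j^\pm$ over right parts below $\mu_k+R$, subject to the comparisons of $v$ among the interface and right labels.

Put $\tau_B=C_3L_B$. Call $u$ *admissible* if it is regular, lies in the box, and satisfies
$$\sum_{B\subseteq[k]\text{ active}}(H_B-\tau_B)_+\le C_4\Lambda .$$
The constants $C_3$ and $C_4$ are fixed in Lemma 12.

**Definition 10** *The* look-ahead *is $V_k(u)=\sqrt{\Psi^+(y)\Psi^-(y)}$ if $u$ is admissible and satisfies the comparisons of $v$ within $[k]$. Otherwise $V_k(u)=0$.*

Let $x\sim P$, and let $v$ be generated from its ranking by an ignorable mechanism. We write $A\lesssim A'$ if $A\le e^{C\Lambda}A'$ outside an event of probability $O(\delta)$.

**Theorem 11** *For every $k$,*
$$\frac{P(\mathcal C_v\mid u)}{Z_v}\lesssim\frac{V_k(u)}{\int P(u')V_k(u')\,du'} .$$

### 5.2 Smooth Surrogates

For $j$ in an active block $B$, define the tail correction
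$$\chi_j(t)=12\sqrt\lambda\int_{\mu_j}^t\mathbf 1[\kappa_jp_j\le\sqrt\lambda].$$
By symmetry it has $p_j$-mean zero. Its $q$th absolute moment is at most $C_q\lambda^{q/2}e^{-L_B}$.

**Lemma 12** *The prefix $u$ is admissible except with probability $O(\delta)$. Moreover, there are densities $\tilde P^s$ for $s\in\{-1,0,1\}$ with the following properties.*

*(a) Each is a product of three densities of mass at most one, on the left part, the interface and the right part. It is positive exactly when the outer coordinates lie in the box. The interface factor of $\tilde P^0$ is $Q(y)$.*

*(b) For inner $j$, we have $|\partial_j\ln\tilde P^s-(1-2F_j+s\chi_j')|\le\kappa_jp_j$ almost everywhere.*

*(c) $P(x)\lesssim\tilde P^s(x)$.*

*(d) $\int_{\rm admissible}P(u)^2/\tilde P^0(u)\,du\le e^{C\Lambda}$.*

**Proof** Clamp $\tilde H_B$ to $[-\tau_B,\tau_B]$. This preserves its Lipschitz bound and makes it zero when $L_B=0$. For an active block, let $\chi_B=\sum_{j\in B}\chi_j(x_j)$ and use the conditional probability density
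$$\tilde P_B^s\propto Q_B\,e^{\tilde H_B+s\chi_B}.$$
For an inactive block use $P_B$, after setting to $+\infty$ every earlier utility except those of outer labels on the same side of $k$. This substitution does not change $P_B$ on the box. Multiply the conditional densities, and restrict the outer coordinates to the box.

If $L_B>0$ and $\tilde H_B$ depends on $x_j$, then $|\mu_j-\mu_B|\le2L_B+1\le\ell_B/5$. So $j$ is on the same side of $k$ as $B$, with $\ell_j\ge8R$ and $\sqrt\lambda e^{L_B}\le40c_1\kappa_j$. This gives (a). The log-normalizer of $\tilde P_B^s$ obeys the same Lipschitz bound as $\tilde H_B$, and $\sum_B\omega_{L_B}(d_j)\le C$ for each $j$. Taking $c_1$ small gives (b).

Let $\eta_1=1/C_3$. For a regular past, Lemma 6(c) gives
$$\mathbb E_{P_B}e^{2\eta_1(H_B-\tau_B)_+}\le1+e^{-L_B}(\mathbb E_{Q_B}e^{2H_B})^{2\eta_1}\le1+Ce^{-L_B}e^{\Xi_B}$$
when $C_3$ is large. By Lemma 8(c), (14) and Markov's inequality, we can choose $C_4$ so that
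$$\sum_{B\text{ active}}(H_B-\tau_B)_+\le C_4\Lambda \tag{15}$$
except with probability $O(\delta)$. With Lemma 5, this proves the claim about admissibility.

For active $B$, put $\Theta_B=(P_B/\tilde P_B^s)\,e^{-(H_B-\tau_B)_+}$. We show that
$$\mathbb E'\prod_{B\text{ active}}\Theta_B\le e^{C\Lambda}. \tag{16}$$
Together with (15) and Lemma 5, this gives (c). Applied to the first $k$ labels alone, it gives (d).

Let $\Delta_0$ be the clamp of $H_B$ to $[-\tau_B,\tau_B]$, minus $\tilde H_B$. Let $\Delta=\Delta_0-s\chi_B$. The exponential of the clamp of $H_B$ is at most $e^{H_B}+e^{-L_B}$, so
$$\Theta_B\le e^\Delta\big(\mathbb E_{P_B}e^{-\Delta}+e^{-L_B}\mathbb E_{Q_B}e^{-\Delta}\big).$$
Put $\xi=(\mathbb E_{P_B}+\mathbb E_{Q_B})(\cosh2\Delta-1)$. Since $(\mathbb Ee^{2\Delta}\,\mathbb Ee^{-2\Delta})^{1/2}\le\mathbb E\cosh2\Delta$, we obtain
$$\mathbb E_{P_B}\Theta_B^2\le(1+\xi)^2(1+2e^{-L_B})^2 .$$

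It remains to bound $\xi$. We have $|\Delta_0|\le\min(e^{-L_B/2}X_B,\,2\tau_B)$. Treating $|\Delta_0|\le1$ and $|\Delta_0|>1$ separately gives
$$\cosh4\Delta_0-1\le Ce^{-L_B}X_B^{16C_3+2}.$$
Rosenthal's inequality gives $\|\chi_B\|_q\le C_qe^{-L_B/2}$. For fixed $q$ and small $\lambda$, independence gives $\|e^{4|\chi_B|}\|_q\le C_q$. By convexity of $\cosh$,
$$\|\cosh2\Delta-1\|_q\le C_qe^{-L_B}(1+W_B)^C .$$

Hölder's inequality and interpolation give $\mathbb E_{P_B}f\le\|e^{H_B}\|_2^{2/q}\|f\|_q\le Ce^{C\Xi_B/q}\|f\|_q$. Take $q$ to be a large constant. Then $\xi\le Ce^{-L_B}e^{\eta W_B/2}$, where $\eta$ is the tameness constant of $W_B$. Lemma 8(c) and (14) yield (16). ■

### 5.3 Stretching the Utility Axis

For nonnegative functions, write $f\preceq g$ if $f(x)g(x')\le f(x\wedge x')\,g(x\vee x')$ for all $x,x'$. We use three standard facts (Karlin and Rinott, 1980).

- The relation survives restriction to a sublattice and integration over coordinates.
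- If $f\preceq g$, then $g/f$ is increasing where $f>0$, and $f/g$ is decreasing where $g>0$.
- (FKG) Under a probability density $f\preceq f$, two increasing functions are positively correlated.

Both $\mathcal C_v$ and $\mathcal X$ are sublattices. Let $[f](y)$ denote the integral of $f\,\mathbf 1_{\mathcal C_v\cap\mathcal X}$ over all coordinates outside the interface.

**Lemma 13** *For either sign, $[\tilde P^{-1}]\preceq[Q^\pm]\preceq[\tilde P^1]$ and $[Q^\pm]\preceq[Q^\pm]$. Also $Q^-\preceq\tilde P^0\preceq Q^+$, separately for the left factors and for the right factors.*

**Proof** We use the following criterion, which is immediate from the definition. Suppose that one of $f,g$ is a product over coordinates, that in each outer coordinate the support of $f$ lies below that of $g$, and that $\partial_j\ln f\le\partial_j\ln g$ at each value of each inner coordinate $x_j$. Then $f\preceq g$.

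With Lemma 12(b), the criterion gives the last claim. Any product satisfies $f\preceq f$, so $[Q^\pm]\preceq[Q^\pm]$.

Define
$$\zeta(t)=\sqrt\lambda\int_0^{(|t-\mu_k|-4R)_+}\min(s,1)\,ds,\qquad P^\uparrow(x)=\tilde P^1(x-\zeta(x))\prod_j(1-\zeta'(x_j)),$$
with $\zeta$ applied coordinatewise. The map $t\mapsto t'=t-\zeta(t)$ is an increasing bijection that fixes every point within $4R$ of $\mu_k$. It therefore preserves $\mathcal C_v$, $\mathcal X$ and $y$, and so $[P^\uparrow]=[\tilde P^1]$. We check the criterion for $Q^\pm\preceq P^\uparrow$.

Suppose $j$ is outer and $|t'-\mu_j|<R$. Then $\zeta(t)\ge\sqrt\lambda(\ell_j-5R-1-\zeta(t))$, so $\zeta(t)\ge4R$. Hence $t>\mu_j+3R$, as required.

Suppose $j$ is inner, and let $p^*=\max(p_j(t),p_j(t'))$. Since $\ln p_j$ is $1$-Lipschitz, $2(F_j(t)-F_j(t'))\ge\min(\zeta(t),1)\,p^*$. Also $|\zeta'|,|\zeta''|\le\sqrt\lambda$. By Lemma 12(b), at $x_j=t$,
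$$\partial_j\ln P^\uparrow-\partial_j\ln Q^\pm\ge\big(\min(\zeta(t),1)-3\kappa_j\big)p^*+\tfrac12\chi_j'(t')-3\sqrt\lambda .$$

If $\zeta(t)\ge6\kappa_j$, the right side is at least $3\kappa_jp_j(t')+\frac12\chi_j'(t')-3\sqrt\lambda$. This is nonnegative by the definition of $\chi_j$.

Otherwise $\ell_j\ge8R$ and $\zeta(t)<\frac15\min(\sqrt\lambda\,\ell_j,1)$. Then $|t-\mu_k|\le0.7\ell_j+1$, so both $t$ and $t'$ are at distance at least $\ell_j/4$ from $\mu_j$. Hence $\kappa_jp^*\le\sqrt\lambda$, and the right side is at least $(-3+6-3)\sqrt\lambda=0$.

The comparison with $\tilde P^{-1}$ is symmetric, using the map $t\mapsto t+\zeta(t)$. ■

### 5.4 Accuracy of the Look-Ahead

Ignorability says that $\sum_vw(v)\mathbf 1_{\mathcal C_v}=1$ almost everywhere. Hence $v$ has probability $w(v)Z_v$, and $x$ has conditional density $P_v=P\mathbf 1_{\mathcal C_v}/Z_v$. Markov's inequality then gives three rules.

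- **(R1)** If $f\ge0$ does not depend on $v$, then $\int_{\mathcal C_v}f\lesssim Z_v\int f$.
- **(R2)** Condition on $v$ and possibly on some coordinates. Any probability density for a further group of coordinates, evaluated at their true values, is $\lesssim$ their true conditional density.
- **(R3)** If $P(x)\lesssim f(x)$, then $\int_{\mathcal C_v}P\lesssim\int_{\mathcal C_v}f$, where any chosen group of coordinates is held at its true value.

For (R3), note that outside an event of probability $O(\delta)$, the assumed inequality holds with conditional probability at least $1/2$ given $v$ and that group.

**Proof of Theorem 11** By Lemmas 5 and 12, we may assume that $\mathcal C_v$ meets the box and that $u$ is admissible. Comparisons between left and right labels then hold throughout $\mathcal X$. Integrating the two parts separately gives
$$\nu^\pm:=[Q^\pm]=Q(y)\,\Phi^\pm\Psi^\pm,\qquad[\tilde P^0]=Q(y)\,\Phi\,\Psi .$$
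By Lemma 13, $\Phi^-\preceq\Phi\preceq\Phi^+$ and $\Psi^-\preceq\Psi\preceq\Psi^+$.

The three functions in each chain have the same support. Indeed, a transitively closed system of comparisons between variables confined to intervals is feasible exactly when each comparison is feasible by itself. The three systems differ only by translating all outer intervals by $\pm2R$. This affects no comparison between two outer labels on the same side, and every comparison between an outer and an inner label is feasible in all three.

A bar will denote normalization to a probability density in $y$.

*Both logistic posteriors cover the true one.* Let $\nu$ be $\nu^+$ or $\nu^-$. By Lemma 13, $[\tilde P^1]/\bar\nu$ is increasing and $[\tilde P^{-1}]/\bar\nu$ is decreasing. FKG and (R1) give
$$\int\frac{[\tilde P^1][\tilde P^{-1}]}{\bar\nu}\le\int[\tilde P^1]\int[\tilde P^{-1}]\lesssim Z_v^2 .$$
By (R2), the integrand at the true $y$ is $\lesssim Z_v^2P_v(y)$. On the other hand, Lemma 12(c) and (R3) give $Z_vP_v(y)\lesssim[\tilde P^{\pm1}](y)$. Therefore
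$$P_v(y)\lesssim\bar\nu^\pm(y). \tag{17}$$

*The look-ahead does not put too much mass elsewhere.* On the common support, define
$$g=Q(y)\,\Phi\,\frac{\Psi^+\Psi^-}\Psi,\qquad g^*=Q(y)\,\Psi\,\frac{\Phi^+\Phi^-}\Phi .$$
Then $gg^*=\nu^+\nu^-$, and both $g/\nu^+$ and $g^*/\nu^+$ are decreasing. FKG under $\bar\nu^+$ gives $\int g\int g^*\le\int\nu^+\int\nu^-$. Thus $\bar g\,\bar g^*\ge\bar\nu^+\bar\nu^-$. By (R2), $\bar g^*(y)\lesssim P_v(y)$, so (17) gives $P_v(y)\lesssim\bar g(y)$.

Moreover $[\tilde P^0](y)\lesssim Z_vP_v(y)$, by (R1) and (R2). Hence
$$\int g\lesssim\frac{g(y)}{P_v(y)}\lesssim Z_v\,\frac{V_k(u)^2}{\Psi(y)^2}. \tag{18}$$

Let $f(x)=\mathbf 1[u\text{ admissible}]\,P(u)^2\,\tilde P^0(x_{>k})/\tilde P^0(u)$. This function does not depend on $v$, and its mass is at most $e^{C\Lambda}$ by Lemma 12(d). Cauchy–Schwarz, (R1) and (18) give
$$\Big(\int PV_k\Big)^2\le\int_{\mathcal C_v}f\cdot\int g\lesssim Z_v^2\,\frac{V_k(u)^2}{\Psi(y)^2}. \tag{19}$$

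*Returning to the Mallows model.* Markov's inequality gives $\tilde P^0(u)\lesssim P(u)$. With Lemma 12(c), this shows $P(x)\lesssim P(u)\,\tilde P^0(x_{>k})\,\mathbf 1_{\mathcal X}(x)$. By (R3), $P(\mathcal C_v\mid u)\lesssim\Psi(y)$. Combining this with (19) proves the theorem. ■

## 6. Sampling and Likelihood Estimation

We now place the look-ahead inside a particle version of repeated insertion, complete the proof of Theorem 2, and treat mixtures.

### 6.1 The Look-Ahead Insertion Sampler

We need the following result on log-concave integration (Applegate and Kannan, 1991; Lovász and Vempala, 2006). Consider an explicitly given polytope of polynomial diameter that contains a ball of inverse-polynomial radius, and a concave function with bounded partial derivatives. The integral of its exponential can be estimated within a factor $3/2$, with failure probability $\delta'$, in time polynomial in the input size and $\ln(1/\delta')$.

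To estimate $\Psi^\pm$, restrict each coordinate to $|x_j-\mu_j|\le CmR$. Test by linear programming whether the domain contains a ball of radius $\delta^2/4$. If it does, integrate, and otherwise return $0$. This yields an estimate $g_k$ of $V_k$. We set $g_0=1$ and $g_m=V_m\in\{0,1\}$.

**Algorithm 1** Look-Ahead Insertion Sampler

**Input:** $v,\sigma,\phi,\varepsilon$, number of particles $N$

1. Start with $N$ empty prefixes and $\hat Z\leftarrow1$.
2. For $k=1,\dots,m$:
   1. Extend each prefix independently by $x_k\sim P_k$.
   2. Compute and store $g_k$ for each prefix, and give it weight $g_k/g_{k-1}$.
   3. Multiply $\hat Z$ by the average weight. If $\hat Z=0$, return $0$ and any ranking in $\Omega(v)$.
   4. Draw $N$ prefixes independently, in proportion to the weights.

**Output:** $\hat Z$ and the ranking of the first particle

### 6.2 Analysis

**Proof of Theorem 2** Let $\xi_k$ consist of $x_k$ and the random bits used to compute $g_k$. Put $g_k=0$ whenever $g_{k-1}=0$, and let $\xi_{m+1}$ be empty. For now $v$ is fixed.

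Let $\Gamma_k(f)$ be the current $\hat Z$ times the particle average of $f$, just after the $k$th extension. For $k=m+1$, take it after the last resampling. Put
$$\mathcal Rf=\frac{g_{k-1}}{g_{k-2}}\,\mathbb E[f\mid\xi_{<k}].$$
Given the previous generation, the particles are independent. So $\Gamma_k(f)$ has conditional mean $\Gamma_{k-1}(\mathcal Rf)$, and for $f,f'\ge0$,
$$\mathbb E[\Gamma_k(f)\Gamma_k(f')]\le\mathbb E[\Gamma_{k-1}(\mathcal Rf)\Gamma_{k-1}(\mathcal Rf')]+\tfrac1N\,\mathbb E[\Gamma_{k-1}(\mathcal R(ff'))\Gamma_{k-1}(\mathcal R1)]. \tag{20}$$
In particular $\mathbb E\Gamma_k(f)=\mathbb E[g_{k-1}f]$. Since $g_m\le\mathbf 1_{\mathcal C_v}$, the output is conservative.

It remains to bound the deficit. Take $\delta'=\delta/(2mN)$. At a cost of $\delta$ in deficit, we may replace each failed integration by a successful one. Then $g_k\le2V_k$ on every prefix.

On the true prefixes, $g_k\ge V_k/2>0$ for all $k$, except with probability $O(m\delta)$. To see this, consider the piecewise linear maps that fix $[\mu_k-R,\infty)$ and translate $(-\infty,\mu_k-5R]$ by $\pm2R$. By Lemma 5, they send the true $x_{>k}$ to centers of the required balls. These balls carry mass at least $e^{-O(mR)}$, so restricting the coordinates loses a negligible fraction of each integral.

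We also need a bound for a single insertion. The ratio $P(\mathcal C_v\mid x_{\le k})/P(\mathcal C_v\mid x_{<k})$ equals $P_v(x_k\mid x_{<k})/P_k(x_k)$. On the event of Lemma 5, the denominator is at least $e^{-2R}$, by (4). By (R2), the numerator is $\lesssim$ the conditional density of $x_k$ given $v$ and all other coordinates. That density is $O(\delta^{-2})$: moving $x_k$ by less than $\delta^2$ preserves the ranking and changes (2) by a bounded factor, since $h_{m+1}\le2$. Hence
$$P(\mathcal C_v\mid x_{\le k})\lesssim P(\mathcal C_v\mid x_{<k}). \tag{21}$$

For $k\le l\le m+1$, let $z_l=\mathbb Eg_{l-1}$ and $f_{kl}=\mathbb E[g_{l-1}\mid\xi_{\le k}]/g_{k-1}$, with $0/0=0$. Then $\mathcal Rf_{kl}=f_{k-1,l}$. On the true path, (R2), (21) and Theorem 11 give
$$\frac{\mathbb E[g_{l-1}\mid\xi_{\le k}]}{z_l}\lesssim\frac{P(\mathcal C_v\mid x_{\le k})}{Z_v}\lesssim\frac{g_{k-1}}{z_k}.$$
Call a path *good* if $g_m=1$ and $f_{kl}\le Mz_l/z_k$ for all $k\le l$. For a suitable $M=e^{O(\Lambda)}$, the true path is good except with probability $O(m^2\delta)$.

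Suppose $f\ge0$ vanishes on prefixes that violate one of these inequalities with first index at most $k$. We claim that for all $l\ge k$,
$$\mathbb E[\Gamma_k(f)\Gamma_k(f_{kl})]\le(1+M/N)^k\,z_l\,\mathbb E\Gamma_k(f).$$
For $k=1$ this follows from independence. For larger $k$, use (20) and $ff_{kl}\le Mfz_l/z_k$. Then apply the induction hypothesis to $\mathcal Rf$, with second indices $l$ and $k$ respectively.

Take $k=l=m+1$, and let $f$ be the indicator of good paths. The variable $A=\Gamma_{m+1}(f)/Z_v$ is at most $\hat Z/Z_v$. Its mean is $\Pr(\text{good}\mid v)$, and its second moment is at most $(1+M/N)^{m+1}$. Averaging over $v$, the deficit is at most
$$\delta+\big(\mathbb E(1-A)^2\big)^{1/2}\le\delta+\Big((1+M/N)^{m+1}-1+O(m^2\delta)\Big)^{1/2}.$$
This is at most $\varepsilon/2$ for $N=\lceil100(m+1)M/\varepsilon^2\rceil=(m/\varepsilon)^{O(1)}$. Proposition 3 covers the remaining dispersions. ■

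### 6.3 Application to Mallows Mixtures

In a mixture, an agent's evidence may be very unlikely under most components. This causes no difficulty, because Theorem 2 controls the absolute error of each component.

**Corollary 14** *Let rankings be drawn from a Mallows mixture and revealed by an unknown ignorable mechanism.*

*(a) Given a mixture with $K$ components that generates the rankings, time $K(m/\varepsilon)^{O(1)}$ suffices to estimate the likelihood with expected relative error $\varepsilon$. It also suffices to sample the joint posterior of component and ranking with expected total variation error $2\varepsilon$.*

*(b) Given $n$ independent observations and a list of $J$ mixtures that includes the true one, one can select a mixture in polynomial time with the following guarantee. With probability at least $1-\varepsilon$, its distribution of $v$ has Hellinger affinity at least $1-\ln(3J/\varepsilon)/n$ with the true distribution.*

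**Proof** (a) For each component $c$, Theorem 2 says that $\sum_vw(v)\,\mathbb E|\hat Z^c-Z_v^c|\le\varepsilon$. Averaging with the mixing weights $\pi_c$ proves the first claim for $\hat Z=\sum_c\pi_c\hat Z^c$. Choosing $c$ in proportion to $\pi_c\hat Z^c$ has total variation error at most $\sum_c\pi_c|\hat Z^c-Z^c_v|/Z_v$, whose mean is at most $\varepsilon$. A fresh run for that component adds at most $\varepsilon$.

(b) Use accuracy $\varepsilon/(4n)$ and maximize the product of the estimated likelihoods. With probability at least $1-\varepsilon/2$, the true mixture attains at least half its true likelihood. Consider a candidate with affinity $A$. Since $\mathbb E[\hat Z\mid v]$ never exceeds the candidate's likelihood, the square root of its estimated likelihood ratio has mean at most $A^n$. It therefore reaches half the true likelihood with probability at most $\sqrt2A^n$. A union bound excludes all candidates with $A^n\le\varepsilon/(3J)$. ■

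## 7. Conclusion and Future Work

The hardness of Mallows inference comes from evidence that the model almost never produces. Under any ignorable design and at any dispersion, likelihoods and posteriors can be approximated in polynomial time. In particular, a system may choose its questions as adaptively as it likes without making its own inference problem intractable.

The result has limits. The exponent is large and we have not optimized it, so Algorithm 1 is not yet a practical replacement for AMP. The accuracy guarantee concerns the model that generates the data, so it does not establish convergence of EM from a poor initialization. Finding the parameters of a mixture efficiently under an arbitrary ignorable design is the natural next problem. The stretching argument may also apply to other ranking models that are locally close to log-concave utility models, such as weighted Kendall-tau models.
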